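# Replacing Test Data with Formal Verification up to a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probably Approximately Correct (PAC) bound converts a test set into a guarantee on the error of a trained model. Guaranteeing an error of at most $\varepsilon$ in this way takes on the order of $1/\varepsilon$ test points, which is out of reach at the error rates that safety-critical systems require. Walker and Lomuscio proposed that formal verification should stand in for some of these points, and derived a closed-form bound that gains a constant factor.

We show that the saving can be exponential for input distributions that are unknown, dependent and of arbitrary dimension. We model the input as a Markov random field on a known graph of bounded degree, and apply the verifier to all samples that share the local statistics of the test set. If conditional probabilities are bounded below and rare sets satisfy a log-Sobolev inequality, then $O(\log(1/\varepsilon)\log(1/\delta))$ test points suffice for any network at confidence $1-\delta$. This order is optimal. For Ising models on the pixel grid, the saving ends exactly at the critical temperature. Beyond it, order $\log(1/\delta)/\varepsilon$ test points are necessary, whatever is verified.

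## 1 Introduction

The amount of test data needed to assure a system grows as its permitted failure rate shrinks. A failure rate of $10^{-9}$ calls for billions of independent tests, an obstacle that has long been recognised in software certification [2]. In the language of PAC bounds, for a network with true error $R$ evaluated on $m$ points, the leading term is
$$\text{generalisation gap}\lesssim\sqrt{\frac{R\cdot\text{complexity}}{m}}.$$
This exceeds $R$ itself until $m$ is of order $1/R$.

A formal verifier can examine far more inputs than could ever be collected, and Walker and Lomuscio [1] suggested using it to reduce $m$. They assume that the network has been verified on a region of known probability mass $p$. For large $m$, their closed-form bound multiplies the classical one by $(1+p)^{-1/2}$. This leaves open how much test data verification can replace. The difficulty is that a verifier says where the network fails, while only the data say how likely those inputs are.

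We answer this question for inputs with local dependence, modelled by Markov random fields with unknown parameters that may vary from site to site. If two test images agree on the boundary of a patch, exchanging the contents of the patch gives a new test set that is exactly as likely as the original, whatever the parameters are. We average the error of the network over all samples with the same local statistics as the test set, a counting problem that can be given to a verifier. Relative to this evaluation we prove that
$$\text{generalisation gap}\lesssim R\sqrt{\frac{\log(1/R)\cdot\text{complexity}}{m}}.$$
The gap is now smaller than $R$ once $m$ is of order $\log(1/R)$. The constant does not depend on the input dimension, and the network need not be robust or smooth. The main hypothesis is that the distribution has no rare metastable set, that is, no rare set which local changes are slow to leave.

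We also show that such sets can remove the saving entirely. For ferromagnetic Ising models on the square grid, the number of test points needed is of order $\log(1/\varepsilon)$ at every subcritical coupling strength and of order $1/\varepsilon$ at every supercritical one.

Related work is discussed below. Section 2 fixes notation. Section 3 defines the new evaluation, proves the upper bounds and locates the phase transition. Section 4 concludes, and the appendix contains the reduction to verification queries and three supporting lemmas.

### 1.1 Related Work

The closest work in aim is [1], which follows the link between robustness and generalisation drawn in [3]. Quantitative verification [4] and rare-event certification [5, 6] can reach very small probabilities, but they start from a known or freely simulated input distribution. Here the distribution is seen only through the test set.

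When the coordinates are independent, recombining observations is an established idea. It appears in reliability bounds built from component tests [7, 8], in product-form estimators [9] and in uniform laws of large numbers on product spaces [10]. Recombining coordinates freely is biased once they are dependent. Learning the dependence is also too expensive, since learning an Ising model on $d$ sites in total variation takes at least order $d$ samples [11].

Our estimator is classical. It is the minimum-variance unbiased estimator of Rao–Blackwell and Lehmann–Scheffé theory [12], and sampling from data sets with given sufficient statistics is studied in [13]. The data-driven sampler in our proof is related to resampling methods for texture synthesis [14, 15]. Starting a Markov chain from data to handle several modes is analysed in [16]. Our contribution is a dimension-free bound on the relative error of this estimator for arbitrary rare events. We know of no earlier bound of this kind for Markov random fields.

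The central estimate is a strong data processing inequality in the sense of [17]. Its proof draws on the sweeping-out estimates of Stroock and Zegarliński [18], on entropy factorisation [19] and on the restriction of functional inequalities to small sets [20]. Phase transitions are known to govern the computational cost of counting and of identity testing [21, 22]. The transition proved here concerns the number of samples and holds with unlimited computation.

## 2 Preliminaries

### 2.1 PAC Bounds

Let $\mathcal Z$ be a finite input space carrying an unknown distribution $\mathcal D$, and write $\mathcal Df=\mathbb E_{z\sim\mathcal D}f(z)$. A network with weights $\mathbf w\in\mathcal W$ has loss $l_z(\mathbf w)\in[0,1]$ at $z$. We write $l(\mathbf w)$ for the function $z\mapsto l_z(\mathbf w)$, so that the true error is $R(\mathbf w)=\mathcal D\,l(\mathbf w)$. The evaluating sample is $S=(z^1,\dots,z^m)\sim\mathcal D^m$. Throughout, $0<\varepsilon\le1/16$, $0<\delta\le1/8$, and $\log$ is the natural logarithm.

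An *$(\varepsilon,\delta)$-test* for a network over a class of distributions is a possibly randomised function of $S$ that, for every $\mathcal D$ in the class,

- accepts with probability at most $\delta$ if $R(\mathbf w)>\varepsilon$, and
- accepts with probability at least $1-\delta$ if $R(\mathbf w)\le\varepsilon/2$.

Our lower bounds use the standard two-point argument.

**Lemma 1.** *If the class contains $\mathcal D$ with true error at most $\varepsilon/2$ and $\mathcal D'$ with true error above $\varepsilon$, then every $(\varepsilon,\delta)$-test has*
$$m\ge\frac{\log(1/\delta)}{6\,\mathrm{KL}(\mathcal D\,\|\,\mathcal D')}.$$

*Proof.* Let $a\ge1/2$ and $a'\le\delta$ be the two acceptance probabilities, and let $\mathrm{kl}$ denote binary relative entropy. By data processing,
$$m\,\mathrm{KL}(\mathcal D\|\mathcal D')\ge\mathrm{kl}(a,a')\ge a\log\tfrac1{a'}-\log2\ge\tfrac16\log\tfrac1\delta.\qquad\square$$

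### 2.2 Verification

We assume that a specification determines the loss at every input, so that $l(\mathbf w)$ is a known function. A test may depend on this function in any way, and our lower bounds therefore cover every possible verifier. For the $0$-$1$ loss, our upper bounds can be realised with polynomially many yes/no verification queries (Section 5.1).

Some assumption on $\mathcal D$ is unavoidable. If $l_{z^*}(\mathbf w)=1$ for even one input $z^*$, then moving a fraction $2\varepsilon$ of the mass to $z^*$ raises the error above $\varepsilon$, at a relative entropy of at most $-\log(1-2\varepsilon)<3\varepsilon$. By Lemma 1, order $\log(1/\delta)/\varepsilon$ points are then needed over the class of all distributions.

### 2.3 Entropy

For a random variable $X\ge0$, let $\operatorname{Ent}(X)=\mathbb E(X\log X)-\mathbb EX\log\mathbb EX$. We write $\operatorname{Ent}_\mu f$ when $X=f(z)$ and $z\sim\mu$. We use the following standard facts (see [23]).

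- **(E1)** $\operatorname{Ent}(X)=\operatorname{Ent}(\mathbb E(X\mid\mathcal F))+\mathbb E\operatorname{Ent}(X\mid\mathcal F)$ for any $\sigma$-algebra $\mathcal F$, and both terms are non-negative.
- **(E2)** $\operatorname{Ent}(X+Y)\le\operatorname{Ent}(X)+\operatorname{Ent}(Y)$, and $\operatorname{Ent}(cX)=c\operatorname{Ent}(X)$ for $c\ge0$.
- **(E3)** If $\mathbb EX=1$, then $\max\{\frac12(\mathbb E|X-1|)^2,\ \mathbb E(\sqrt X-1)^2\}\le\operatorname{Ent}(X)\le\operatorname{Var}(X)$.
- **(E4)** If $\mathbb EX=1$, then $\mathbb E(XU)\le\operatorname{Ent}(X)+\log\mathbb Ee^U$.

If a Markov kernel $K$ preserves $\mathcal D$, then (E1) gives
$$\mathbb E_{z\sim\mathcal D}\operatorname{Ent}_{K(z,\cdot)}f=\operatorname{Ent}_{\mathcal D}f-\operatorname{Ent}_{\mathcal D}(Kf).\tag{1}$$

## 3 Conditioning PAC Bounds on Local Statistics

We first define the new evaluation and state the assumptions. Theorem 3 bounds its fluctuations, and Theorem 4 turns this into a PAC bound. Theorem 6 shows that the resulting sample size is optimal and identifies where the saving ends.

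### 3.1 Problem Formalisation

Let $\mathcal Z=A^V$, where $A$ is a finite alphabet and $V=\{1,\dots,d\}$ is a set of sites. Let $G$ be a known graph on $V$ of maximum degree at most $\Delta$, where $\Delta\ge1$. We write $N(v)$ for the neighbours of $v$, put $N[v]=N(v)\cup\{v\}$, and let $z^{v\leftarrow a}$ be $z$ with its value at $v$ replaced by $a$.

A *field on $G$* is a distribution of the form
$$\mathcal D(z)\propto\exp\Big(\sum_{I}\theta_I(z_I)\Big),$$
where $I$ ranges over the cliques of $G$, including single sites, and the $\theta_I$ are unknown real functions. The conditional law $P_v(\cdot\mid z)$ of site $v$ given all the others depends only on $z_{N(v)}$. The field is *$b$-bounded* if $P_v(a\mid z)\ge b$ for all $v,a,z$.

Let $T(S)$ record, for every clique $I$ and every pattern in $A^I$, how many points of $S$ show that pattern. On a pixel grid, this amounts to a histogram for each pair of adjacent pixels. Let $[S]$ be the set of samples in $\mathcal Z^m$ with the same value of $T$ as $S$. For $f:\mathcal Z\to[0,\infty)$, define
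$$\Pi_mf=\frac1{|[S]|}\sum_{(y^1,\dots,y^m)\in[S]}\ \frac1m\sum_{i=1}^mf(y^i).$$
We call $\Pi_m\,l(\mathbf w)$ the *recombined error*. It depends only on the network, the sample and the graph.

**Lemma 2** (Rao–Blackwell, Lehmann–Scheffé). *Under every field on $G$,*
$$\mathbb E\,\Pi_mf=\mathcal Df,\qquad\operatorname{Var}(\Pi_mf)\le\frac{\operatorname{Var}_{\mathcal D}f}m,\qquad\operatorname{Ent}(\Pi_mf)\le\operatorname{Ent}_{\mathcal D}f.$$
*If a statistic $F(S)\ge0$ has mean $\mathcal Df$ under every field on $G$, then $\operatorname{Ent}(\Pi_mf)\le\operatorname{Ent}(F)$.*

*Proof.* We have $\mathcal D^m(S)\propto e^{\langle\theta,T(S)\rangle}$. Hence $S$ is uniform on its class given $T$, and $\Pi_mf$ is the conditional expectation of the sample mean of $f$ given $T$. The first three claims follow, the third by (E1) and (E2).

For the last claim, unbiasedness gives
$$\sum_te^{\langle\theta,t\rangle}\sum_{S:\,T(S)=t}(F-\Pi_mf)(S)=0\quad\text{for all }\theta.$$
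Distinct exponentials are linearly independent, so every inner sum vanishes. Thus $\Pi_mf=\mathbb E(F\mid T)$, and (E1) applies. $\square$

To express that rare sets are easy to leave, we use the energy
$$\mathcal E(f)=\mathbb E_{z\sim\mathcal D}\sum_{v\in V}\max_{a\in A}\Big(\sqrt{f(z^{v\leftarrow a})}-\sqrt{f(z)}\Big)^2.$$
For an indicator function, this measures the single-site changes that cross the boundary of the set. Given $\rho\ge1$ and $\alpha\in(0,1]$, we consider two conditions, each required only of functions $f\ge0$ with $\mathcal D(f>0)\le\alpha$:
$$\textbf{(LS)}\quad\operatorname{Ent}_{\mathcal D}f\le\rho\,\mathcal E(f),\qquad\qquad\textbf{(SG)}\quad\mathcal Df\le\rho\,\mathcal E(f).$$

With $\alpha=1$, (LS) is the ordinary log-Sobolev inequality, which is known to hold with $\rho$ independent of $d$ for many fields [18, 19, 24]. Condition (SG) asks only for a spectral gap on rare sets. A Poincaré inequality implies it with $\alpha=1/2$.

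Taking $\alpha<1$ allows well-separated modes, provided that none is rare. Suppose $\mathcal D$ is a mixture with weights at least $2\alpha$, whose components $\mathcal D_i$ satisfy the ordinary inequality with constant $\rho_0$. If $\mathcal D(f>0)\le\alpha$, then $\mathcal D_i(f>0)\le1/2$, so $\operatorname{Ent}_{\mathcal D_i}f\ge(\log2)\,\mathcal D_if$ by Jensen's inequality. The entropy of $i\mapsto\mathcal D_if$ is at most $\log(\frac1{2\alpha})\,\mathcal Df$. Hence (E1) gives (LS) with $\rho=\rho_0\log_2(1/\alpha)$.

### 3.2 Improving Bound Tightness

Averaging $m$ points divides the variance by $m$, but it can leave the entropy almost unchanged. We show that recombination also divides the entropy by $m$, up to a constant. Put
$$\chi=\Delta^3+1,\qquad C_1=8b^{-\Delta-2},\qquad C_2=2(\Delta+1)^2(2/b)^{2\Delta+2},$$
$$\Lambda=256\,\chi C_1C_2\,\rho+2048/\alpha .$$
None of these depends on $d$.

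**Theorem 3.** *Let $\mathcal D$ be a $b$-bounded field on $G$ and let $\eta\ge0$. Suppose that*
$$\operatorname{Ent}_{\mathcal D}f\le\rho\,\mathcal E(f)+\eta\quad\text{for all }f:\mathcal Z\to[0,1]\text{ with }\mathcal D(f>0)\le\alpha.\tag{2}$$
*Then for every $m\ge1$ and every $f:\mathcal Z\to[0,1]$,*
$$\operatorname{Ent}(\Pi_mf)\le\frac\Lambda m\operatorname{Ent}_{\mathcal D}f+16\eta .$$

The main case is $\eta=0$, which is (LS). The proof spends a small fraction of the sample on simulating one sweep of a Gibbs sampler without bias, and handles the rest of the sample by induction.

*Proof.* We use induction on $m$, for all $f$ simultaneously. Let $H=\operatorname{Ent}_{\mathcal D}f$. Since $\operatorname{Ent}(\Pi_mf)\le H$, we may assume that $m>\Lambda$ and $H>16\eta$. Set
$$\gamma=\frac1{16\rho C_2},\qquad n=\Big\lfloor\frac{\gamma m}{2\chi}\Big\rfloor,\qquad m'=m-\chi n.$$
As $m>\Lambda\ge16\chi C_1/\gamma$, we have $n\ge\gamma m/(4\chi)\ge4C_1$. Consequently
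$$n\ge b^{-\Delta},\qquad\frac{C_1}n\le\frac\Lambda{4m},\qquad\frac m2\le\Big(1-\frac\gamma2\Big)m\le m'<m.\tag{3}$$

*Step 1: a sweep built from data.* Each site has at most $\Delta^3$ others within distance $3$. We can therefore colour $V$ with $\chi$ colours so that distinct sites of the same colour are at distance at least $4$. Split $S$ into one batch of size $n$ for each colour and a remainder $S'$ of size $m'$.

For a site $v$ and an input $z$, consider the points $y$ in the batch of $v$'s colour that satisfy $y_{N(v)}=z_{N(v)}$. Let $\hat P_v(\cdot\mid z)$ be the empirical distribution of their values $y_v$. If there are no such points, let it be the point mass at $z_v$. Define
$$\hat K_vg(z)=\sum_a\hat P_v(a\mid z)\,g(z^{v\leftarrow a}),\qquad F=\Pi_{m'}\big(\hat K_1\hat K_2\cdots\hat K_df\big),$$
where $\Pi_{m'}$ is computed from $S'$.

*Step 2: the sweep is unbiased.* Let $\omega$ record, for each batch, the coordinates of its points that lie outside all the sets $N[v]$ with $v$ of that colour. No clique meets two of the sets belonging to one colour. Given $\omega$, the patterns $y_{N[v]}$ are therefore independent as $v$ ranges over $V$ and $y$ over the batch of $v$'s colour. In particular, $S',\hat K_1,\dots,\hat K_d$ are independent given $\omega$, and $S'$ still has law $\mathcal D^{m'}$.

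Given $\omega$ and $y_{N(v)}=z_{N(v)}$, the value $y_v$ has law $P_v(\cdot\mid z)$. Thus
$$Q_v(a\mid z):=\mathbb E\big(\hat P_v(a\mid z)\mid\omega\big)=(1-q)P_v(a\mid z)+q\,\mathbf 1\{a=z_v\},$$
where $q$ is the conditional probability that no point matches. This probability depends on $v$, $\omega$ and $z_{N(v)}$, but not on $z_v$. Hence the kernel $K_v=\mathbb E(\hat K_v\mid\omega)$ preserves $\mathcal D$, and so does $K=K_1\cdots K_d$.

It follows that $\mathbb E(F\mid\omega)=\mathcal D(Kf)=\mathcal Df$. This argument applies to every field on $G$, so Lemma 2 and (E1) give
$$\operatorname{Ent}(\Pi_mf)\le\operatorname{Ent}(F)=\mathbb E\operatorname{Ent}(F\mid\omega).\tag{4}$$

*Step 3: bounding the entropy.* Fix $\omega$ and let $h=Kf$, which takes values in $[0,1]$. By (1) we may write $\operatorname{Ent}_{\mathcal D}h=(1-u)H$ with $u\in[0,1]$. Lemma 7 bounds the cost of using estimated kernels. Together with (3), it gives
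$$\operatorname{Ent}(F\mid\omega)\le\operatorname{Ent}(\Pi_{m'}h)+\frac{\Lambda uH}{4m}.\tag{5}$$

Suppose first that $u\ge\gamma$. Then $m'\ge(1-u/2)m$ and $1-u\le(1-u/2)^2$, so the induction hypothesis yields
$$\operatorname{Ent}(\Pi_{m'}h)\le\frac{\Lambda(1-u)H}{m'}+16\eta\le\Big(1-\frac u2\Big)\frac{\Lambda H}m+16\eta.$$

Suppose instead that $u<\gamma$. Lemma 8 gives $\mathcal E(h)\le C_2uH\le H/(16\rho)$. By Lemma 9, we can then write $h=h_1+h_2$ with $h_1,h_2\ge0$ and
$$\operatorname{Ent}(\Pi_{m'}h_1)\le\frac{128H}{\alpha m'}\le\frac{\Lambda H}{16m'},\qquad\operatorname{Ent}_{\mathcal D}h_2\le4\rho\,\mathcal E(h)+\eta\le\frac{5H}{16}.$$
Applying (E2), and the induction hypothesis to $h_2$, we obtain
$$\operatorname{Ent}(\Pi_{m'}h)\le\frac{3\Lambda H}{8m'}+16\eta\le\frac{3\Lambda H}{4m}+16\eta.$$

In both cases, (5) gives $\operatorname{Ent}(F\mid\omega)\le\Lambda H/m+16\eta$. Substituting into (4) completes the induction. $\square$

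A loss with values in $[0,1]$ and mean $R$ has entropy at most $R\log(1/R)$. Theorem 3 and (E3) therefore give
$$\Big(\mathbb E\big|\Pi_m\,l(\mathbf w)-R\big|\Big)^2\le\frac{2\Lambda R^2\log(1/R)}m+32R\eta .\tag{6}$$
The usual variance bound has $R/m$ on the right. The additional factor of $R$ is the source of the exponential saving.

### 3.3 Improving Bound Confidence

Let $|\mathcal W|=M<\infty$ and $k=\lceil8\log(M/\delta)\rceil$, and suppose $m\ge k$. Take $k$ disjoint groups of $\lfloor m/k\rfloor$ points from $S$, and let $\tilde R(\mathbf w)$ be the median of their recombined errors.

**Theorem 4.** *Let $\mathcal D$ be a $b$-bounded field on $G$ satisfying (LS). With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$\big|\tilde R(\mathbf w)-R(\mathbf w)\big|\le8R(\mathbf w)\sqrt{\frac{\Lambda k\log(1/R(\mathbf w))}m},$$
*where the right-hand side is $0$ if $R(\mathbf w)=0$. On the same event,*
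$$R(\mathbf w)\le\max\Big\{2\tilde R(\mathbf w),\ \exp\Big(-\frac m{256\Lambda k}\Big)\Big\}.$$

*Proof.* Each group has at least $m/(2k)$ points. By (6) with $\eta=0$ and Markov's inequality, its recombined error violates the first bound with probability at most $1/4$. The median violates the bound only if at least half the groups do. By Hoeffding's inequality, this has probability at most $e^{-k/8}\le\delta/M$. A union bound proves the first claim.

If $\log(1/R(\mathbf w))\le m/(256\Lambda k)$, the first claim gives $\tilde R(\mathbf w)\ge R(\mathbf w)/2$. This proves the second. $\square$

Since Theorem 4 is uniform over $\mathcal W$, the network may be trained on $S$. For a network chosen independently of $S$, we take $M=1$.

**Corollary 5.** *Fix $\Delta$ and $b$. Over the $b$-bounded fields on $G$ satisfying (LS), every network has an $(\varepsilon,\delta)$-test with*
$$m=O\Big(\big(\rho+\tfrac1\alpha\big)\log\tfrac1\varepsilon\,\log\tfrac1\delta\Big).$$
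*Under (SG), the same holds with $\rho\log(1/\varepsilon)$ in place of $\rho$. The implied constants depend only on $\Delta$ and $b$.*

*Proof.* Under (LS), take $\eta=0$. Under (SG), take $\eta=2^{-15}\varepsilon$. A function $f:\mathcal Z\to[0,1]$ with mean $x$ satisfies
$$\operatorname{Ent}_{\mathcal D}f\le x\log(1/x)\le x\log(1/\eta)+\eta.$$
So (SG) implies (2) with $\rho\log(1/\eta)$ in place of $\rho$, and we define $\Lambda$ accordingly.

Use $k=\lceil8\log(1/\delta)\rceil$ groups of size $\lceil1024\Lambda\log(2/\varepsilon)\rceil$. Let $R=R(\mathbf w)$ and $R_*=\max\{R,\varepsilon/2\}$. Then $R^2\log(1/R)\le R_*^2\log(2/\varepsilon)$, so each term on the right of (6) is at most $R_*^2/512$. The mean absolute error in each group is therefore at most $R_*/16$.

As in Theorem 4, $|\tilde R-R|\le R_*/4$ with probability at least $1-\delta$. On this event, $R>\varepsilon$ implies $\tilde R>0.75\varepsilon$, and $R\le\varepsilon/2$ implies $\tilde R\le0.625\varepsilon$. The test accepts when $\tilde R\le0.7\varepsilon$. $\square$

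### 3.4 Evaluation of Results

We evaluate the bounds on the standard model of binary images with local dependence. Let $G$ be a finite square grid and $A=\{-1,1\}$. For $\beta\ge0$, let $\mathcal I_\beta(G)$ consist of the Ising models
$$\mathcal D(z)\propto\exp\Big(\sum_{\{u,v\}\text{ an edge}}J_{uv}z_uz_v+\sum_v\theta_vz_v\Big),\qquad J_{uv}\in[0,\beta],\quad\theta_v\in[-1,1].$$
Let $m_\beta(\varepsilon,\delta)$ be the least $m$ such that, on every square grid, every loss function has an $(\varepsilon,\delta)$-test over $\mathcal I_\beta(G)$. Let $\beta_c=\frac12\log(1+\sqrt2)$ be the critical inverse temperature of the planar Ising model.

We use three published results.

- **(I1)** [24, Theorem 1.1] An Ising model with $J\ge0$ and arbitrary $\theta$ satisfies the ordinary log-Sobolev inequality. Its constant is bounded in terms of two quantities only: the spectral norm of $J$, and the largest zero-field susceptibility $\max_v\sum_u\mathbb E(z_uz_v)$ among the couplings $tJ$ with $0\le t\le1$.
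- **(I2)** [25] For $\beta<\beta_c$, the model on $\mathbb Z^2$ with $J\equiv\beta$ and $\theta\equiv0$ has finite susceptibility.
- **(I3)** [26, with the threshold identified in 27] For $\beta>\beta_c$ there is an $a>0$ with the following property. On square grids with free boundary, $J\equiv\beta$ and $\theta\equiv0$, the average $Y=\frac1d\sum_vz_v$ converges in law to the uniform distribution on $\{-a,a\}$ as $d\to\infty$.

**Theorem 6.** *With constants depending only on $\beta$,*
$$m_\beta(\varepsilon,\delta)=\begin{cases}\Theta\big(\log\frac1\varepsilon\,\log\frac1\delta\big)&\text{if }\beta<\beta_c,\\[4pt]\Theta\big(\frac1\varepsilon\log\frac1\delta\big)&\text{if }\beta>\beta_c.\end{cases}$$
*Both lower bounds hold for a loss computed by a single threshold neuron.*

*Proof. Upper bound for $\beta<\beta_c$.* Every member of $\mathcal I_\beta(G)$ is a $b$-bounded field, with $\Delta=4$ and $b=1/(1+e^{8\beta+2})$. The spectral norm of $J$ is at most $4\beta$. By Griffiths' inequality, the susceptibilities in (I1) are at most the one in (I2). Hence (LS) holds with $\alpha=1$ and with $\rho$ depending only on $\beta$. Corollary 5 applies.

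*Lower bound for $\beta<\beta_c$.* Let $t=\lceil\log_2(1/\varepsilon)\rceil\ge4$, and let the loss indicate that $t$ given sites all equal $1$. Take $J=0$. Let each of these sites equal $1$ with probability $p=(\varepsilon/2)^{1/t}$ under $\mathcal D$ and with probability $p'=(2\varepsilon)^{1/t}$ under $\mathcal D'$, the other sites being uniform.

Both probabilities lie in $[0.42,0.71]$, so both distributions belong to $\mathcal I_\beta(G)$. Their true errors are $\varepsilon/2$ and $2\varepsilon$. Since $p'-p\le p'(\log4)/t\le1/t$,
$$\mathrm{KL}(\mathcal D\|\mathcal D')\le t\,\frac{(p'-p)^2}{p'(1-p')}\le\frac5t.$$
Lemma 1 gives $m\ge t\log(1/\delta)/30$.

*Upper bound for $\beta>\beta_c$.* Accept when the sample mean of the loss is at most $3\varepsilon/4$. By the multiplicative Chernoff bounds, $O(\log(1/\delta)/\varepsilon)$ points suffice.

*Lower bound for $\beta>\beta_c$.* Let the loss be $\mathbf 1\{Y<0\}$. Let $\mathcal D_\lambda$ have $J\equiv\beta$ and $\theta\equiv\lambda/d$, so that $\mathcal D_\lambda\propto e^{\lambda Y}\mathcal D_0$. For fixed $\lambda$, it lies in $\mathcal I_\beta(G)$ once $d$ is large. Since $|Y|\le1$, (I3) gives
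$$\mathcal D_\lambda(Y<0)\longrightarrow p(\lambda):=\frac1{1+e^{2a\lambda}}$$
and
$$\mathrm{KL}(\mathcal D_\lambda\|\mathcal D_{\lambda'})=(\lambda-\lambda')\,\mathcal D_\lambda Y+\log\frac{\mathcal D_0e^{\lambda'Y}}{\mathcal D_0e^{\lambda Y}}\longrightarrow\mathrm{kl}\big(p(\lambda),p(\lambda')\big).$$

Choose $\lambda'$ with $p(\lambda')=2\varepsilon$, and any $\lambda$ with $p(\lambda)<\varepsilon/2$. The limit is then at most $-\log(1-2\varepsilon)<3\varepsilon$. On a sufficiently large grid, Lemma 1 gives $m\ge\log(1/\delta)/(18\varepsilon)$. $\square$

The supercritical lower bound holds even when the couplings are known and only one scalar parameter is unknown. The distribution has a second phase in which the network fails. The weight of that phase can be changed with a vanishing effect on the first phase, so the test must collect enough points to have a chance of seeing it.

Table 1 collects the results.

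| Input distribution | Test points, given a verifier |
|---|---|
| Unrestricted | $\Theta(1/\varepsilon)$ |
| $b$-bounded field with (SG) | $O(\log^2(1/\varepsilon))$ |
| $b$-bounded field with (LS) | $O(\log(1/\varepsilon))$ |
| Ising model on a grid, $\beta<\beta_c$ | $\Theta(\log(1/\varepsilon))$ |
| Ising model on a grid, $\beta>\beta_c$ | $\Theta(1/\varepsilon)$ |

*Table 1: Sample size of an $(\varepsilon,\delta)$-test, in the worst case over networks and input dimensions, with the other parameters fixed. Each entry is to be multiplied by $\log(1/\delta)$.*

## 4 Conclusion

For locally dependent inputs without rare metastable sets, verification reduces the number of test points needed for a guarantee of error $\varepsilon$ from order $1/\varepsilon$ to order $\log(1/\varepsilon)$ under (LS), and to at most order $\log^2(1/\varepsilon)$ under (SG). This holds for every network and in every dimension, with far fewer points than are needed to learn the distribution. For Ising models on the grid, the logarithmic order is optimal, and the boundary between an exponential saving and none is the critical temperature.

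### 4.1 Future Work

Our results determine orders of growth and do not yet give a practical procedure. The constant $\Lambda$ is very large and is exponential in the degree, although the recombined error itself does not depend on it. The verification queries are NP-hard in the worst case.

We also assume a finite alphabet and an exact Markov property on a known graph. Extensions to continuous inputs and approximate locality are open, as is the sample size at $\beta=\beta_c$.

## References

[1] T. Walker and A. Lomuscio. Tightening the evaluation of PAC bounds using formal verification results. arXiv preprint, 2024.

[2] R. Butler and G. Finelli. The infeasibility of quantifying the reliability of life-critical real-time software. *IEEE Trans. Softw. Eng.*, 1993.

[3] H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 2012.

[4] T. Baluta, S. Shen, S. Shinde, K. Meel and P. Saxena. Quantitative verification of neural networks and its security applications. *CCS*, 2019.

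[5] M. Arief et al. Deep probabilistic accelerated evaluation. arXiv:2006.15722, 2020.

[6] A. Ray and A. Thakkar. How often does your program fail? arXiv:2609.20037, 2026.

[7] R. Buehler. Confidence intervals for the product of two binomial parameters. *J. Amer. Statist. Assoc.*, 1957.

[8] P. Bishop and A. Povyakalo. A conservative confidence bound for the probability of failure on demand of a software-based system based on failure-free tests of its components. *Reliab. Eng. Syst. Saf.*, 2020.

[9] J. Kuntz, F. Crucinio and A. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.*, 2022.

[10] R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

[11] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

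[12] E. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation, I. *Sankhyā*, 1950.

[13] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

[14] A. Efros and T. Leung. Texture synthesis by non-parametric sampling. *ICCV*, 1999.

[15] E. Levina and P. Bickel. Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.*, 2006.

[16] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.

[17] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[18] D. Stroock and B. Zegarliński. The logarithmic Sobolev inequality for discrete spin systems on a lattice. *Comm. Math. Phys.*, 1992.

[19] P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.*, 2021.

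[20] S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

[21] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[22] I. Bezáková, A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *J. Mach. Learn. Res.*, 2020.

[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*, 2024.

[25] M. Aizenman, D. Barsky and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 1987.

[26] O. Couronné and R. Messikh. Surface order large deviations for 2D FK-percolation and Potts models. *Stochastic Process. Appl.*, 2004.

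[27] V. Beffara and H. Duminil-Copin. The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$. *Probab. Theory Related Fields*, 2012.

[28] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

[29] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[30] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

## 5 Appendix

### 5.1 Approximating the Recombined Error

Suppose the loss takes values in $\{0,1\}$ and is computed by a circuit that encodes the network and its specification. The class $[S]$ is closed under reordering, so
$$\Pi_m\,l(\mathbf w)=\frac{\big|\{(y^1,\dots,y^m)\in[S]:l_{y^1}(\mathbf w)=1\}\big|}{|[S]|}.$$
The numerator and the denominator each count the satisfying assignments of a circuit of polynomial size.

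With an NP oracle, such a count can be approximated within a factor $1.02$, with failure probability $\delta'$, in randomised time polynomial in the circuit size and $\log(1/\delta')$ [28, 29]. A complete verifier for ReLU networks can serve as the oracle, since its decision problem is NP-complete [30].

Approximating the $2k$ counts in this way gives $\tilde R(\mathbf w)$ within a factor $1.05$. As $0.625\cdot1.05<0.7<0.75/1.05$, the test of Corollary 5 remains correct, with its failure probability increased by at most $2k\delta'$.

### 5.2 Supporting Lemmas

Lemmas 7 and 8 use the construction in the proof of Theorem 3, with $\omega$ fixed.

In a $b$-bounded field, a site takes any given value with probability at least $b$, conditionally on any set of other sites. Given $\omega$, the points of the batch of $v$'s colour therefore match $z_{N(v)}$ independently, each with probability at least $b^\Delta$. Since $n\ge b^{-\Delta}$, we have $q\le(1-b^\Delta)^n\le1/2$, and hence
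$$Q_v(a\mid z)\ge b/2.\tag{7}$$

**Lemma 7.** *We have*
$$\operatorname{Ent}(F\mid\omega)\le\operatorname{Ent}(\Pi_{m'}Kf)+\frac{C_1}n\big(\operatorname{Ent}_{\mathcal D}f-\operatorname{Ent}_{\mathcal D}(Kf)\big).$$

*Proof.* All expectations are conditional on $\omega$. We first treat one update. Fix $v$ and $z$, omit them from the notation, and let $L$ be the number of matching points.

Given $L$, the mean of $(\hat P(a)-P(a))^2$ is at most $1/(4L)$ if $L\ge1$, and at most $1$ if $L=0$. Moreover, $L$ stochastically dominates a binomial variable with parameters $n$ and $b^\Delta$. Thus
$$\operatorname{Var}\hat P(a)\le\mathbb E\big(\hat P(a)-P(a)\big)^2\le\mathbb E\frac1{L+1}\le\frac1{nb^\Delta}.$$

Let $g:A\to[0,\infty)$ satisfy $Qg=1$. Then $\hat Pg-1=\sum_a(\hat P(a)-Q(a))(g(a)-1)$. By (E3), the triangle inequality in $L^2$ and (7),
$$\operatorname{Ent}(\hat Pg)\le\frac1{nb^\Delta}\Big(\sum_a|g(a)-1|\Big)^2\le\frac4{nb^{\Delta+2}}\big(Q|g-1|\big)^2\le\frac{C_1}n\operatorname{Ent}_Qg.$$
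By homogeneity, every $g:\mathcal Z\to[0,\infty)$ therefore satisfies
$$\operatorname{Ent}\big(\hat K_vg(z)\big)\le\frac{C_1}n\operatorname{Ent}_{K_v(z,\cdot)}g.\tag{8}$$

We now combine the updates. Put $f_d=f$ and $f_{j-1}=K_jf_j$, so that $f_0=Kf$. Let $\mathcal F_j$ be generated by $S',\hat K_1,\dots,\hat K_j$. Let $\mu_j$ be the random probability measure $g\mapsto\Pi_{m'}(\hat K_1\cdots\hat K_jg)$, whose mean is $\mathcal D$.

The variables $X_j=\mu_jf_j$ form a martingale from $X_0=\Pi_{m'}Kf$ to $X_d=F$, and
$$X_j=\sum_z\mu_{j-1}(z)\,\hat K_jf_j(z).$$
Since $\hat K_j$ is independent of $\mathcal F_{j-1}$, (E2), (8) and (1) give
$$\mathbb E\operatorname{Ent}(X_j\mid\mathcal F_{j-1})\le\frac{C_1}n\,\mathbb E_{z\sim\mathcal D}\operatorname{Ent}_{K_j(z,\cdot)}f_j=\frac{C_1}n\big(\operatorname{Ent}_{\mathcal D}f_j-\operatorname{Ent}_{\mathcal D}f_{j-1}\big).$$
By (E1), the left-hand side equals $\operatorname{Ent}(X_j)-\operatorname{Ent}(X_{j-1})$. Summing over $j$ proves the lemma. $\square$

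**Lemma 8.** *We have $\mathcal E(Kf)\le C_2\big(\operatorname{Ent}_{\mathcal D}f-\operatorname{Ent}_{\mathcal D}(Kf)\big)$.*

*Proof.* The sweep has transition probabilities
$$K(z,y)=\prod_{j=1}^dQ_j\big(y_j\mid y_1,\dots,y_{j-1},z_j,\dots,z_d\big).$$
These are positive, so $Kf>0$ unless $f=0$, in which case there is nothing to prove.

Fix $z$ and choose a symbol $a_v$ for each site $v$. Let $y\sim K(z,\cdot)$ and define
$$W_v=\frac{K(z^{v\leftarrow a_v},y)}{K(z,y)}=\prod_{j=1}^dw_{v,j},$$
where $w_{v,j}$ is the ratio of the $j$-th factors. This ratio depends only on $y_1,\dots,y_j$ and has conditional mean $1$ given $y_1,\dots,y_{j-1}$. It is at most $2/b$ by (7), and it equals $1$ unless $j\in N[v]$.

The partial products therefore form a martingale with values in $[0,\Gamma]$, where $\Gamma=(2/b)^{\Delta+1}$, and this martingale moves only at steps $j\in N[v]$. For $t\in\mathbb R^V$, it follows that $U=\sum_vt_v(W_v-1)$ is a sum of martingale differences, the $j$-th of which has absolute value at most $\Gamma\sum_{v\in N[j]}|t_v|$. Hoeffding's lemma and the Cauchy–Schwarz inequality give
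$$\log\mathbb Ee^U\le\frac{\Gamma^2}2\sum_j\Big(\sum_{v\in N[j]}|t_v|\Big)^2\le\frac{\Gamma^2(\Delta+1)^2}2\|t\|_2^2=\frac{C_2}4\|t\|_2^2.$$

Let $X=f(y)/Kf(z)$, which has mean $1$, and let
$$r_v=\mathbb E\big(X(W_v-1)\big)=\frac{Kf(z^{v\leftarrow a_v})}{Kf(z)}-1.$$
By (E4), $\langle t,r\rangle\le\operatorname{Ent}(X)+C_2\|t\|_2^2/4$. Taking $t=2r/C_2$ gives $\|r\|_2^2\le C_2\operatorname{Ent}(X)$. Since $|\sqrt x-1|\le|x-1|$,
$$\sum_v\Big(\sqrt{Kf(z^{v\leftarrow a_v})}-\sqrt{Kf(z)}\Big)^2\le Kf(z)\,\|r\|_2^2\le C_2\operatorname{Ent}_{K(z,\cdot)}f.$$
Choose each $a_v$ to maximise its term, average over $z\sim\mathcal D$, and apply (1). $\square$

**Lemma 9.** *Let $\mathcal D$ be a field on $G$ satisfying (2). Every $h:\mathcal Z\to[0,1]$ can be written as $h_1+h_2$ with $h_1,h_2\ge0$ so that, for all $m\ge1$,*
$$\operatorname{Ent}(\Pi_mh_1)\le\frac{128}{\alpha m}\operatorname{Ent}_{\mathcal D}h,\qquad\operatorname{Ent}_{\mathcal D}h_2\le4\rho\,\mathcal E(h)+\eta.$$

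*Proof.* We may assume that $x=\mathcal Dh>0$. Put $g=h/x$ and $c=4/\alpha$. For $s\ge0$, define
$$\varphi(s)=\min\big\{s,\ 2\max(s-\sqrt c,\,0)\big\},\qquad\psi(s)=s^2-\varphi(s)^2.$$
Let $g_1=\psi(\sqrt g)$, $g_2=\varphi(\sqrt g)^2$ and $h_i=xg_i$.

The function $h_2$ takes values in $[0,1]$ and is supported on $\{g>c\}$, which has probability at most $\alpha$ by Markov's inequality. Since $\varphi$ is $2$-Lipschitz, $\mathcal E(h_2)\le4\mathcal E(h)$. The second inequality now follows from (2).

For the first, we may assume that $\mathcal Dg_1>0$. By homogeneity, (E3) and Lemma 2, it suffices to prove that
$$\frac{\operatorname{Var}_{\mathcal D}g_1}{\mathcal Dg_1}\le32c\operatorname{Ent}_{\mathcal D}g.\tag{9}$$
The function $\psi$ takes values in $[0,4c]$, is $4\sqrt c$-Lipschitz, and satisfies $\psi(1)=1$. Hence
$$\operatorname{Var}_{\mathcal D}g_1\le\mathcal D(g_1-1)^2\le16c\,\mathcal D(\sqrt g-1)^2\le16c\operatorname{Ent}_{\mathcal D}g,$$
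which proves (9) when $\mathcal Dg_1\ge1/2$.

Otherwise $\mathcal Dg_2>1/2$. Wherever $g_2>0$ we have $g>4$, and so $(\sqrt g-1)^2\ge g/4\ge g_2/4$. By (E3), $\operatorname{Ent}_{\mathcal D}g\ge1/8$. The left-hand side of (9) is at most $\max g_1\le4c$, so (9) holds in this case too. $\square$
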